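# A Péclet Threshold for Hybrid Samplers in Tracer Inversion

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Herbei & McKeague (2009) proved that the random-scan random-walk Metropolis (RSM) sampler for an advection-diffusion inverse problem is geometrically ergodic when the mesh Péclet number is uniformly below 2. We ask what happens beyond this bound. We use their centred difference scheme, a smooth version of their parameterization, Gaussian priors and errors, and any non-empty set of interior data sites. On a square mesh, the sampler is geometrically ergodic if and only if the supremum of the Péclet number over the parameter space is at most 2. Above 2, from almost every starting point, the total variation error lies between $n^{-\kappa-o(1)}$ and $n^{-2/3+o(1)}$, where $\kappa\to2$ as the noise level tends to zero. In this regime no reversible single-site sampler is geometrically ergodic, not even the exact random-scan Gibbs sampler.

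*Key words:* advection-diffusion, geometric ergodicity, mesh Péclet number, polynomial ergodicity, random-scan Metropolis, weak Poincaré inequality

## 1. Introduction

When a Bayesian inverse problem involves a partial differential equation, the posterior explored by Markov chain Monte Carlo is defined through a numerical solver. The convergence of the sampler may therefore depend on the discretization. A standard example is the recovery of a flow from tracer data; see McKeague *et al.* (2005) and Borggaard *et al.* (2020). For this problem, Herbei & McKeague (2009), henceforth HM, deduced geometric ergodicity of the RSM sampler from a criterion of Fort *et al.* (2003). They assumed that the mesh Péclet number stays uniformly below 2, the classical condition for centred differences to obey a maximum principle (Roos *et al.*, 2008). We ask whether the sampler needs this condition. The tails give no reason to think so, since the prior is Gaussian and the likelihood is bounded at every Péclet number.

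Several general tools for slow convergence are available. Roberts & Tweedie (1996) showed that rejection probabilities approaching one rule out geometric ergodicity, and quantitative lower bounds are given by Andrieu *et al.* (2022) and Brown & Jones (2022). Upper bounds can be obtained from weak Poincaré inequalities (Röckner & Wang, 2001; Andrieu *et al.*, 2022), which Gao *et al.* (2026) apply to Metropolis-within-Gibbs samplers. Known causes of slow convergence in Bayesian models include heavy-tailed errors (Papaspiliopoulos & Roberts, 2008) and free energy barriers in high dimensions (Bandeira *et al.*, 2023). As far as we know, the stability bound of a forward solver has not previously been identified as a threshold for geometric ergodicity.

We show that, on a square mesh, 2 is exactly such a threshold. Above it, the RSM rate drops from geometric to polynomial. At Péclet number 2, the scheme can disconnect the interior of the grid from the boundary. Slightly above 2, it has a nearly constant null mode. This mode can cancel boundary values of size $R$ and leave an interior solution that fits the data. Almost any change in a single coordinate destroys the cancellation and produces a misfit of order $R^2$. The prior cost of such a state is also of order $R^2$, and the ratio of the two costs enters the exponent of the polynomial lower bound.

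Section 2 gives the model and the main result. Section 3 treats other single-site samplers and Monte Carlo standard errors, and section 4 discusses limitations. The cancelling states are constructed in section 5. The estimates for the upper bound are in the Appendix.

## 2. The threshold

### 2.1. Preliminaries

Let $\Pi$ have unnormalized density $p$ on $\mathbb R^d$. The RSM kernel is $K=(K_1+\dots+K_d)/d$, where $K_i$ is a random-walk Metropolis update of coordinate $i$ with increment density $q_i$. Throughout, $c$ and $M$ are positive constants that may change between occurrences.

**Assumption A.** Each $q_i$ is symmetric and bounded, and $q_i\ge c$ on an interval $[-t_0,t_0]$.

A kernel is *geometrically ergodic* if $\|K^n(\phi,\cdot)-\Pi\|_{TV}\le M(\phi)\varrho^n$ for some $\varrho<1$ and $\Pi$-almost every $\phi$. For a reversible irreducible kernel, this is equivalent to having norm less than one on the mean-zero functions in $L^2(\Pi)$ (Roberts & Rosenthal, 1997; Roberts & Tweedie, 2001). We write $\mathcal E(f)=\langle f,f-Kf\rangle_\Pi$ for the Dirichlet form.

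We use theorem 3 of Fort *et al.* (2003) in the form given by HM. Let $p$ be positive and continuous. Suppose that every sequence with $|\phi^n|\to\infty$ has a subsequence and an index $l$ such that $|\phi^n_l|\to\infty$ and, for all $t\in[t_0/2,t_0]$,

$$\frac{p(\phi^n+\operatorname{sign}(\phi_l^n)te_l)}{p(\phi^n)}\to0,\qquad \frac{p(\phi^n)}{p(\phi^n-\operatorname{sign}(\phi_l^n)te_l)}\to0. \tag{1}$$

Then $K$ is $V$-uniformly ergodic, and in particular geometrically ergodic.

### 2.2. Observation model assumptions

The interior grid is $I=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$, where $n_1,n_2\ge2$, and the mesh sizes are $\Delta_1,\Delta_2$. Let $J$ be the set of boundary sites, corners excluded. For $x\in I$, put

$$L_jC(x)=2C(x)-C(x+e_j)-C(x-e_j),\qquad \nabla_jC(x)=C(x+e_j)-C(x-e_j).$$

With $\lambda>0$ fixed, the scheme in section 5 of HM is

$$\lambda C+\sum_{j=1}^2\Big(\frac{k_j}{\Delta_j^2}L_jC+\frac{v_j}{2\Delta_j}\nabla_jC\Big)=0\ \text{ on }I,\qquad C=b\ \text{ on }J. \tag{2}$$

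As in their section 3.1, we take $\phi=(\phi_J,\theta)$ with $\theta=(s,\eta,\xi)$, fix $\kappa_0>0$, and set

$$b_l=|\phi_l|\quad(l\in J),\qquad k_j=(\kappa_0+|s|)h(\eta_j),\qquad v_j(x)=|s|\,g(\xi_{j,x}).$$

**Assumption B.** The functions $g$ and $h$ are bounded and have continuous positive derivatives. Also $h_0=\inf h>0$, $g$ is odd, and $t^{-2}\log g'(t)\to0$ as $|t|\to\infty$.

The last condition holds for $\tanh$ and $\arctan$, and is used only for the polynomial upper bound. The largest Péclet numbers are

$$P_j=\sup_{\phi,x}\frac{\Delta_j|v_j(x)|}{k_j}=\frac{\Delta_j\sup g}{h_0},\qquad j=1,2.$$

These suprema are not attained, and they coincide on a square mesh.

Data $\mathbf y\in\mathbb R^m$ are observed on an arbitrary set $O\subset I$ of $m\ge1$ sites. When (2) is non-singular, its solution on $O$ has the form $G(\theta)b$ for a matrix $G(\theta)$. The likelihood is

$$\Lambda(\phi)=\exp\{-|G(\theta)b-\mathbf y|^2/(2\sigma^2)\}.$$

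On the null set where (2) is singular, we put $\Lambda=0$ and $\|G\|=\infty$.

### 2.3. Prior model assumptions

**Assumption C.** Under the prior, $\phi_J,s,\eta,\xi$ are independent, centred and non-degenerate Gaussian. The density of $\phi_J$ is proportional to $e^{-Q}$, where

$$Q(\phi_J)=\delta_1\sum_{l\sim l'}(\phi_l-\phi_{l'})^2+\delta_2\sum_l\phi_l^2,\qquad \delta_1,\delta_2>0,$$

and the first sum is over neighbouring boundary sites.

Note that $Q(\phi_J)\ge Q(b)$. If $\pi_0$ is the prior density of $\theta$, the posterior $\Pi$ has unnormalized density

$$p=e^{-U}\pi_0(\theta),\qquad U=-\log\Lambda+Q(\phi_J).$$

### 2.4. Ergodic result

Section 5 defines a constant $\chi\in(0,1)$ that depends only on the grid and on $\lambda/(\kappa_0h_0)$. Put

$$\kappa=2+\frac{2\delta_2|J|\sigma^2}{m\chi^2}.$$

**Theorem 1.** *Under assumptions A–C, the following hold for every $\mathbf y$.*

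*(a) If $P_1,P_2\le2$, the RSM sampler is $V$-uniformly ergodic.*

*(b) If $P_1,P_2>2$, then for almost every $\phi$,*

$$-\kappa\le\liminf_{n\to\infty}\frac{\log\|K^n(\phi,\cdot)-\Pi\|_{TV}}{\log n}\le\limsup_{n\to\infty}\frac{\log\|K^n(\phi,\cdot)-\Pi\|_{TV}}{\log n}\le-\frac23 .$$

Part (a) adds only the endpoint to theorem 2 of HM. The substance of the result is part (b).

*Proof.* (a) At every parameter value, $\Delta_j|v_j|<2k_j$. By proposition 1 of HM, $G$ is then continuous with entries in $[0,1]$. So $p$ is positive and continuous, and it remains to check (1).

A positive definite quadratic form $W$ satisfies $\sum_lx_l\partial_lW(x)\ge c|x|^2$ and $|\nabla W(x)|\le M|x|$. Some index $l$ therefore has $|x_l|\ge c|x|$ and $\operatorname{sign}(x_l)\partial_lW(x)\ge c|x|$. This proves (1) for centred Gaussian densities.

If $\phi_J^n$ is unbounded, choose $l$ in this way for $Q$. Let $G_l$ be column $l$ of $G$. Since $G$ and $b$ are non-negative, increasing $b_l$ by $t\le t_0$ changes $|Gb-\mathbf y|^2$ by at least $-2tG_l\cdot\mathbf y\ge-M$. Both likelihood ratios in (1) are thus bounded above. If $\phi_J^n$ is bounded, then $\Lambda$ is bounded away from zero uniformly in $\theta$, and we choose $l$ for $\pi_0$ instead. In both cases (1) holds.

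(b) The upper bound is proposition 4 in the Appendix. For the lower bound, fix $\kappa'>\kappa$. Proposition 2(a) provides, for large $n$, sets $T_n$ such that

$$\Pi(T_n)=n^{-\kappa'},\qquad K(\phi,\{\phi\})\ge1-2/n\quad\text{for }\phi\in T_n. \tag{3}$$

Let $B_k=T_{k^22^k}$. Let $u_k(\phi)$ be the probability that the chain started at $\phi$ makes a transition from $B_k^c$ to $B_k$ within $2^k$ steps. Reversibility and (3) give $\int u_k\,d\Pi\le2\Pi(B_k)/k^2$. Hence $\sum_ku_k/\Pi(B_k)<\infty$ almost everywhere. Moreover, $\sum_k\Pi(B_k)<\infty$.

For almost every $\phi$ and all large $k$, we therefore have $\phi\notin B_k$ and $K^{2^k}(\phi,B_k)\le\Pi(B_k)/2$. The total variation error at time $2^k$ is then at least $(k^22^k)^{-\kappa'}/2$. The error is non-increasing in time, so the lower bound follows on letting $\kappa'\downarrow\kappa$. ∎

## 3. Application

Poor convergence of a Metropolis sampler is often treated by retuning the proposals. Here no tuning can restore a geometric rate. By a *single-site sampler* we mean a $\Pi$-reversible kernel that changes at most one coordinate of $\phi$ at each step. This covers state-dependent proposals and exact draws from the full conditionals.

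**Theorem 2.** *Suppose assumptions B and C hold. If $P_1,P_2>2$, no single-site sampler is geometrically ergodic. If $P_1,P_2\le2$, the random-scan Gibbs sampler is geometrically ergodic.*

*Proof.* In the first case there is no spectral gap, by proposition 2(b).

In the second case, let $E_i$ be conditional expectation given all coordinates but the $i$th. For any RSM kernel satisfying assumption A, we have $K_iE_i=E_iK_i=E_i$. Hence $\langle f,f-K_if\rangle\le2\langle f,f-E_if\rangle$. The Gibbs kernel $\sum_iE_i/d$ is a positive operator, and it inherits a spectral gap from theorem 1(a). ∎

HM use geometric ergodicity to justify Monte Carlo standard errors for functionals with slightly more than two moments. Above the threshold this moment condition no longer suffices.

**Corollary 1.** *Suppose assumptions A–C hold, $P_1,P_2>2$ and $2\le a<2\kappa/(\kappa-1)$. There is an $f\in L^a(\Pi)$ for which the stationary RSM chain $(\phi^i)$ satisfies $n\operatorname{Var}\{n^{-1}\sum_{i=1}^nf(\phi^i)\}\to\infty$.*

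*Proof.* Choose $\kappa'>\kappa$ with $\kappa'(1-2/a)<1$, and put $B_k=T_{2^k}$ with $T_n$ as in (3). The function $f=\sum_kk^{-2}\Pi(B_k)^{-1/a}1_{B_k}$, summed over large $k$, belongs to $L^a(\Pi)$. Let $\mu_f$ be the spectral measure of $f-\Pi f$. Since $\mathcal E(1_{B_k})\le2^{1-k}\Pi(B_k)$, the Cauchy–Schwarz inequality gives

$$\int\frac{d\mu_f(x)}{1-x}\ge\frac{\operatorname{Cov}(f,1_{B_k})^2}{\mathcal E(1_{B_k})}\ge ck^{-4}2^{k\{1-\kappa'(1-2/a)\}}\to\infty .$$

By Fatou's lemma, the lower limit of the scaled variances is at least $\int(1+x)/(1-x)\,d\mu_f=\infty$. ∎

### 3.1. Remark

The proof of theorem 1(a) uses only that $G$ is continuous with entries in $[0,1]$. The first-order upwind scheme has these properties for all velocities. With that scheme, the RSM sampler is therefore $V$-uniformly ergodic at every Péclet number. The slow convergence in theorem 1(b) is caused by the discretization.

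## 4. Discussion

The threshold is determined by the support of the prior. A small Péclet number for the true flow does not restore geometric ergodicity, and neither does observing every interior site. On the other hand, our results are asymptotic in the number of iterations on a fixed grid. The states that trap the chain have small posterior probability, and we do not estimate how long a run must be before they matter.

Two questions are left open. The exponents $2/3$ and $\kappa$ do not match, and we do not claim that either is optimal. Also, on a non-square mesh the theorems do not cover the case in which exactly one of $P_1,P_2$ exceeds 2.

## 5. Singular flows

In this section $P_1,P_2>2$. For $s\neq0$, introduce the coordinates $\vartheta=(\rho,a_1,a_2,\beta)$, where

$$\rho=1/|s|,\qquad a_j=h(\eta_j)/\Delta_j^2,\qquad \beta_j(x)=g(\xi_{j,x})/(2\Delta_j).$$

They range over an open box $\Theta$. In it, $\rho\in(0,\infty)$, the range of $a_j$ is bounded with left endpoint $a_j^0=h_0/\Delta_j^2$, and $|\beta_j(x)|<P_ja_j^0/2$. After division by $|s|$, the equations (2) read $\mathcal A(\vartheta)C=0$, where

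$$\mathcal A(\vartheta)=\lambda\rho+(1+\kappa_0\rho)\sum_ja_jL_j+\sum_j\beta_j\nabla_j .$$

This operator is defined for all real $\vartheta$ and is affine in each coordinate separately. We write $\dot{\mathcal A}$ for its derivative in whichever coordinate is under discussion.

Split the operator into interior and boundary parts, $\mathcal Aw=Aw_I-Bw_J$. Fix $z\in O$, let $\ell^\top$ be row $z$ of the adjugate of $A$, and put $D=\det A$. For $\psi=(b,\vartheta)$, put $N=\ell^\top Bb$. Every grid function $w$ with boundary values $b$ satisfies

$$\ell^\top\mathcal Aw=Dw(z)-N. \tag{4}$$

When $D\ne0$, the solution $C$ therefore has the value $\alpha=N/D$ at $z$.

**The base point.** For $\gamma\in[0,1]$, let $r(x)=(1+\gamma x_1)(1+\gamma x_2)$ on $I$ and $r=0$ on $J$. Define $\vartheta^0=(0,a_1^0,a_2^0,\beta^0)$ by

$$\frac{\beta_j^0(x)}{a_j^0}=\begin{cases}-1/(1+2\gamma),&x_j=1,\\ 0,&1<x_j<n_j,\\ \{1+\gamma(n_j+1)\}/\{1+\gamma(n_j-1)\},&x_j=n_j.\end{cases}$$

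For small $\gamma$, we have $|\beta_j^0|<P_ja_j^0/2$. This is where $P_j>2$ is used. Write $\mathcal A^0,A^0,B^0$ for the operators at $\vartheta^0$. Direct substitution gives the following facts.

- $\mathcal A^0r=0$ and $\mathcal A^01=0$. Also $L_jr\ge0$, and $L_jr$ is not identically zero.
- The weight $a_j^0\mp\beta_j^0(x)$ joining $x$ to $x\pm e_j$ is positive when both sites are interior.
- If $\gamma>0$, the weights joining interior sites to $J$ are non-zero, and $\nabla_jr$ vanishes nowhere. If $\gamma=0$, then $B^0=0$.

We need two consequences of Perron–Frobenius theory for an irreducible matrix with non-positive off-diagonal entries (Berman & Plemmons, 1994, chapter 6). If such a matrix annihilates a positive vector, its kernel is one-dimensional and its adjugate has positive entries. If it maps a positive vector to a non-zero non-negative vector, it has an inverse with positive entries.

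Thus, at $\vartheta^0$, the kernel of $A^0$ is spanned by $r$, and $\ell>0$. Taking $w=1$ in (4) shows that $D=N=0$ at $\psi^0=(1,\vartheta^0)$. Hence $\ell^\top\mathcal A^0w=0$ whenever $w$ is constant on $J$. For $\gamma>0$, the facts above also give

$$\ell^\top\dot{\mathcal A}r\ne0\ \text{ for every coordinate of }\vartheta,\qquad \partial N/\partial b_l\ne0\ \text{ for every }l\in J. \tag{5}$$

**The limiting equations.** Fix a coordinate of $\vartheta$. With $\ell$ and $\dot{\mathcal A}$ evaluated at $\vartheta^0$, consider

$$(\mathcal A^0+t\dot{\mathcal A})w=0,\qquad \ell^\top\dot{\mathcal A}w=0. \tag{6}$$

We allow $t\in\mathbb R$ for a coordinate of $\beta$, $t\in[0,\infty)$ for $a_j$, and $t\in[0,\infty]$ for $\rho$. At $t=\infty$, the first equation means $\dot{\mathcal A}w=0$.

For $\gamma>0$, the only solution of (6) that vanishes on $J$ is zero. There are three cases.

- If $t=0$, then $w$ is a multiple of $r$, and (5) applies.
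- For $\beta_j(x)$, the operator $\dot{\mathcal A}$ has a single non-zero row. The second equation gives $\dot{\mathcal A}w=0$, and we are back in the case $t=0$.
- For $a_j$ or $\rho$ with $t>0$, the interior matrix of the first equation is irreducible with non-positive off-diagonal entries. It maps $r$ to a positive multiple of $\dot{\mathcal A}r$, which is non-negative and non-zero. It is therefore invertible.

For $\rho$, these arguments also apply at $\gamma=0$.

Let $w_t$ be the solution of (6) that equals one on $J$. For $a_j$ and $\beta_j(x)$, it is $w_t\equiv1$. For $\rho$ and $t>0$, it exists because the first equation implies the second. For $\rho$ and $t=0$, it is

$$w_0=1-\frac{\lambda\,\ell^\top1}{\ell^\top\dot{\mathcal A}r}\,r .$$

For $\rho$, divide the first equation in (6) by $1+t$. The system then has continuous coefficients and a unique solution for $(t,\gamma)\in[0,\infty]\times[0,1]$, so $w_t$ is continuous in $(t,\gamma)$.

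Now take $\gamma=0$. For $t>0$, the boundary weights and the inverse of the interior matrix are positive, so $w_t>0$. For $t=0$, the displayed formula gives $0<w_0<1$ on $I$. Still for the coordinate $\rho$ and $\gamma=0$, define

$$\chi=\min\{w_t(x):t\in[0,\infty],\ x\in I\}\in(0,1).$$

Rescaling $t$ shows that $\chi$ depends only on the grid and on $\lambda/(\kappa_0h_0)$.

**Proposition 1.** *Let $0<\delta<\chi/10$. For sufficiently small $\gamma>0$, there are a neighbourhood $\mathcal N$ of $\psi^0$ and a constant $M$ with the following properties.*

*(a) The functions $D,N$ and a vector $\zeta$ of $d-2$ suitably centred coordinates of $\psi$ form a smooth chart on $\mathcal N$. Its origin $\psi^*=(b^*,\vartheta^*)$ belongs to $\mathcal N$, with $\vartheta^*\in\Theta$. On $\mathcal N$, we have $b>0$ and $|Q(b)-Q(1)|\le\delta$.*

*(b) At points of $\mathcal N$ with $D\ne0$, we have $C=c_0(\psi)+\alpha c_1(\psi)$. The functions $c_0,c_1$ are smooth on $\mathcal N$, the value of $c_1$ at $z$ is one, and $|(c_0)_O|\le\delta$.*

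*Next, let $\psi\in\mathcal N$, and let $\psi'$ be obtained by adding $t$ to one coordinate. Suppose $\vartheta,\vartheta'\in\Theta$ and $D,D'\ne0$, where primes denote values at $\psi'$.*

*(c) If the coordinate belongs to $\vartheta$, $|\alpha|\le1$ and $|t|\ge M|D|$, then $C'\ge\chi-\delta$ on $I$.*

*(d) If the coordinate belongs to $b$, or if $\psi'\in\mathcal N$ and $|\alpha'|\le\chi/2$, then $|t|\le M|D|\,|\alpha'-\alpha|$.*

*Proof.* Take $\gamma$ so small that $\beta^0$ is in the admissible range and every $w_t$ is at least $\chi-\delta/2$ on $I$.

(a) At $\vartheta^0$, the adjugate is $r\ell^\top/r(z)$. By (5), the derivative of $D$ in $\beta_1(z)$ is $\ell^\top\dot{\mathcal A}r/r(z)\ne0$. Also $D$ does not depend on $b$, while $\partial N/\partial b_l\ne0$. We may therefore replace $\beta_1(z)$ and one $b_l$ by $D$ and $N$. To obtain $\psi^*$, keep $D=N=0$ and increase $\rho,a_1,a_2$ slightly. The remaining assertions follow by continuity.

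(b) The principal minor of $A^0$ omitting $z$ is $\ell(z)>0$. Near $\psi^0$, the equations at the sites other than $z$ thus determine $C$ smoothly from $\psi$ and $\alpha$. At $\psi^0$, they give $c_1=r/r(z)$ and $c_0=1-r/r(z)$. Now take $\gamma$ and $\mathcal N$ small.

(c) We have $\mathcal A(\vartheta)C'+t\dot{\mathcal A}(\vartheta)C'=0$. Together with (4), this gives

$$t\,\ell(\vartheta)^\top\dot{\mathcal A}(\vartheta)C'=D(\alpha-\alpha'). \tag{7}$$

Suppose (c) fails for every $\mathcal N$ and $M$. Then there is a sequence of counterexamples with $\psi\to\psi^0$ and $D/t\to0$. Along a subsequence, the coordinate is fixed and $t$ converges. The limit of $t$ is in the range allowed in (6), since $0$ and $a_j^0$ are the left endpoints of the ranges of $\rho$ and $a_j$.

We may also assume that $C'/|C'|_\infty$ converges to some $w\neq0$, where the norm is taken over $I\cup J$. The limit $w$ is constant on $J$. It solves the first equation in (6), and it solves the second by (7). By uniqueness, its boundary value is not zero. Hence $C'\to w_t\ge\chi-\delta/2$, a contradiction.

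(d) For $b_l$, we have $\alpha'-\alpha=t(\partial N/\partial b_l)/D$, and (5) applies. For a coordinate of $\vartheta$, consider the affine function $\alpha'\mapsto\ell^\top\dot{\mathcal A}(c_0+\alpha'c_1)$ at $\psi^0$. Its slope is non-zero by (5), and its root is $w_0(z)>\chi/2$. After shrinking $\mathcal N$, the factor multiplying $t$ in (7) is therefore bounded away from zero for $|\alpha'|\le\chi/2$. ∎

**Proposition 2.** *Suppose assumptions B and C hold and $P_1,P_2>2$.*

*(a) Under assumption A, for every $\kappa'>\kappa$ there are sets satisfying (3) for all large $n$.*

*(b) For every single-site sampler, $\inf_f\mathcal E(f)/\operatorname{Var}_\Pi(f)=0$.*

*Proof.* Put $Q_1=Q(1)=\delta_2|J|$ and $E=m\chi^2/(2\sigma^2)$, so that $\kappa=2+Q_1/E$. Fix a small $\delta$ and apply proposition 1. The constants in terms written $O(\delta)$ do not depend on $\delta$; other constants may.

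For large $R$, associate with $\phi$ the point $\psi=(b/R,\vartheta)$. If $C$ is the solution at $\psi$, the concentration at $\phi$ is $RC$. Sets described in terms of $\psi$ are identified with their preimages.

*Step 1: the posterior near $\psi^*$.* On the region $|D|,|N|\le R^{-2}$, $|\zeta|\le3R^{-2}$, we have $|\psi-\psi^*|\le MR^{-2}$. Replacing $\psi$ by $\psi^*$ in $c_0$ and $c_1$ therefore changes the squared misfit by $O(1+\alpha^2)$. Similarly, $Q(b)=R^2Q(b^*)+O(1)$. Among the preimages of $\psi$, those with $\phi_J>0$ have the largest density.

Complete the square in $\alpha$ and substitute $N=\alpha D$. On this region, the posterior density of $(D,\alpha,\zeta)$ takes the form

$$H\,|D|\exp\{-c_*R^2(\alpha-\alpha_R)^2+O(1+\alpha^2)\}. \tag{8}$$

Here $c_*>0$ is fixed, and proposition 1(a),(b) gives

$$|\alpha_R|\le2\delta,\qquad H=\exp\{-(Q_1+O(\delta))R^2\}.$$

The same form holds for the restriction of $\Pi$ to $\phi_J>0$.

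For $0<\varepsilon\le R^{-4}$, define

$$T^+=\{0<|D|\le2\varepsilon,\ |\zeta|\le2R^{-2},\ |\alpha|\le\chi/2\},\qquad \mu=H\varepsilon^2R^{3-2d}.$$

By (8), $\Pi(T^+)\asymp\mu$.

*Step 2: moves from $T^+$.* Call a single-coordinate move *short* if it changes $\psi$ by less than $R\varepsilon$, and *long* otherwise. A short move from $T^+$ ends in

$$V=\{|D|,|N|\le R^2\varepsilon,\ |\zeta|\le3R^{-2}\},$$

where (8) is valid.

After a long move in $\theta$, proposition 1(c) shows that the concentration is at least $(\chi-\delta)R$ at all $m$ data sites. After a long move in $\phi_J$, proposition 1(d) gives $|\alpha'|\ge cR$, so that $U\ge cR^4$. Apart from the null case of a move to $s=0$, every long move from $T^+$ thus ends in a set

$$F=\{U\ge(Q_1+E-O(\delta))R^2\}.$$

*Step 3: proof of (a).* Let $T$ be the part of $T^+$ on which $\phi_J>0$ and $|\alpha-\alpha_R|\le1/R$. Then $\Pi(T)\asymp\mu$. On $T$, we have $U\le(Q_1+O(\delta))R^2$ and $\pi_0\ge c$.

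Since $\pi_0$ is bounded, a long proposal from $T$ is accepted with probability at most $\exp\{-(E-M_0\delta)R^2\}$, where $M_0$ does not depend on $\delta$. The increments that give short moves have Lebesgue measure at most $MR^2\varepsilon$, and the $q_i$ are bounded. Choose $R$ and $\varepsilon$ so that

$$(E-M_0\delta)R^2=\log n,\qquad \varepsilon=1/(nR^3).$$

For large $n$, the total acceptance probability on $T$ is then at most $2/n$, while $\Pi(T)\ge n^{-\kappa-O(\delta)}$. Take $\delta$ small and let $T_n$ be a subset of $T$ of probability $n^{-\kappa'}$.

*Step 4: proof of (b).* Take $\varepsilon=e^{-R}$. Let $u(t)=\min\{1,(2-|t|)_+\}$ and put

$$f=u(D/\varepsilon)\,u(R^2|\zeta|)\,u(4\alpha/\chi)$$

on $T^+$, with $f=0$ elsewhere. By (8), $\operatorname{Var}_\Pi(f)\asymp\mu$.

As $e^{-\delta U}\pi_0$ is integrable, $\Pi(F)\le\exp\{-(Q_1+E-O(\delta))R^2\}$. This is $o(\mu)$ if $\delta$ is small. By (8), the set $F'=V\cap\{|\alpha-\alpha_R|>R^{-1/2}\}$ also has probability $o(\mu)$.

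Let $(\phi,\phi')$ be a stationary transition of the sampler. With probability $1-o(\mu)$, neither state belongs to $F\cup F'$. On this event, a move from $T^+$ is short, and

$$|\alpha|,|\alpha'|\le\chi/4,\qquad |\alpha'-\alpha|\le2R^{-1/2}.$$

Proposition 1(d) then gives $|\psi'-\psi|\le M\varepsilon R^{-1/2}$, and so $|f(\phi')-f(\phi)|\le MR^{-1/2}$. By reversibility,

$$\mathcal E(f)\le\mathbb E\big[\{f(\phi')-f(\phi)\}^2;\ \phi\in T^+\big]\le M\mu/R+o(\mu).$$

Now let $R\to\infty$. ∎

## Appendix

We prove the upper bound in theorem 1(b). Assumptions A–C are in force, with no restriction on $P_1,P_2$. The idea is that the chain can shrink the boundary values in about $\|G\|^3$ steps, after which it can change the flow freely. We first show that $\|G\|$ is rarely large, using the fractional moment device of Aizenman & Molchanov (1993).

**Lemma 1.** *(a) We have $\int\|G\|^a\,d\Pi<\infty$ for $0<a<2$.*

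*(b) For large $S$, put $\tau_0=S^{-4|I|-1}$. For every $(\eta,\xi)$, the set $\{s:|s|\le2S,\ \|G\|>1/\tau_0\}$ has length at most $1/(2S)$.*

*(c) The matrix $G$ is continuous and bounded on a slab $|s|\le s_0$, for some $s_0>0$.*

*Proof.* Let $D_0$ be the determinant of the interior equations in (2). Cramer's rule gives $\|G\|\le M(1+|s|)^{|I|}/|D_0|$. At zero velocity, the matrix is symmetric and $D_0\ge\lambda^{|I|}$.

(a) Given $(s,\eta)$, the determinant is affine in each variable $g(\xi_{j,x})$ separately. By assumption B, these variables have a bounded joint prior density. For $0<a<1$ and $\bar g=\sup g$,

$$\int_{-\bar g}^{\bar g}|u+vt|^{-a}\,dt\le M|u|^{-a}\quad\text{for all real }u,v .$$

Integrating one variable at a time bounds the conditional prior mean of $|D_0|^{-a}$ by a constant. Hence $\int\|G\|^a\pi_0\,d\theta<\infty$ for $a<1$.

Also $\int e^{-U}d\phi_J\le M/\|G\|$, as is seen by integrating first over the boundary value that multiplies the largest entry of $G$. Together these bounds give (a).

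(b) The determinant is a polynomial in $t=|s|$ of degree at most $|I|$. Write it as $D_0(0)\prod_i(1-t/z_i)$. Suppose $t\le2S$ and $|D_0(t)|<S^{-3|I|}D_0(0)$. Then $|1-t/z_i|<S^{-3}$ for some root $z_i$, which implies $|t-z_i|\le4S^{-2}$. The corresponding values of $s$ have total length at most $16|I|S^{-2}$. At all other $|s|\le2S$, we have $\|G\|\le MS^{4|I|}\le1/\tau_0$.

(c) For small $|s|$, we have $\Delta_j|v_j|<2k_j$ for all $(\eta,\xi)$, and proposition 1 of HM applies. ∎

**Proposition 3.** *For $0<a<2$, all large $\Gamma$ and all $f$ with $|f|\le1$,*

$$\operatorname{Var}_\Pi(f)\le(\log\Gamma)^M\,\Gamma^3\,\mathcal E(f)+M\Gamma^{-a}.$$

*Proof.* Put $S=\log\Gamma$ and $X=[-\tau_0,\tau_0]^J$. Write $\lesssim$ for an inequality valid up to a factor $S^M$. By assumption A,

$$\mathcal E(f)\ge c\sum_i\iint_{|t|\le t_0}\{f(\phi+te_i)-f(\phi)\}^2\min\{p(\phi),p(\phi+te_i)\}\,dt\,d\phi. \tag{9}$$

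*Step 1: small boundary values.* We show that, for some $c_f\in[-1,1]$,

$$\int_{\phi_J\in X,\ |s|\le S}(f-c_f)^2p\lesssim\mathcal E(f). \tag{10}$$

First consider $\Sigma=\{\phi_J\in X,\ 0\le s\le1/S\}$. By lemma 1(c), $p$ is comparable on $\Sigma$ to a product of uniform densities on short intervals and the Gaussian density of $(\eta,\xi)$. The RSM sampler for this Gaussian, with uniform increments on $[-t_0,t_0]$, has a spectral gap by (1). Subadditivity of variance over product measures and (9) now give $\int_\Sigma(f-c_f)^2p\lesssim\mathcal E(f)$, where $c_f$ is the mean under the product measure.

Next fix $\phi_J\in X$ and $(\eta,\xi)$, and cover $[-S,S]$ by the intervals $[i/S,(i+1)/S]$. Call $s$ *good* if $\|G\|\le1/\tau_0$, in which case $\Lambda\ge c$. By lemma 1(b), at least half of each interval is good.

Join a given $s$ to $[0,1/S]$ by a path through independent uniform good points of the successive intervals. The path has $O(S^2)$ steps, each of length at most $2/S$. The prior of $s$ is unimodal at zero and varies by a bounded factor on each interval. The density $p$ along the path is therefore at least $c$ times its starting value.

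Apply the Cauchy–Schwarz inequality to the increments of $f$ along the path, average over the path, and integrate. The increments are controlled by (9), and the endpoint by the estimate on $\Sigma$. This proves (10).

*Step 2: shrinking the boundary values.* Fix $\theta$ with $\|G\|\le\Gamma$, and fix an orthant for $\phi_J$, using $b\ge0$ as coordinates. On this orthant, $U$ agrees with an everywhere non-negative quadratic function whose Hessian lies between $2\delta_2$ and $M\Gamma^2$. In particular, $|\nabla U|^2\le M\Gamma^2U$.

Let $W$ be the convex set $\{b\ge0:U\le S^2\}$, and put $\tau=1/(\Gamma S)$. For $b\in W$, the oscillation of $U$ on $b+[0,\tau]^J$ is bounded. Take a smooth probability density $\omega$ supported in $(0,1)^J$, and let $\bar f(b)=\int f(b+\tau u)\omega(u)\,du$. Then

$$(f-\bar f)^2+\tau^2|\nabla\bar f|^2\le M\int_{[0,1]^J}\{f(b+\tau u)-f(b)\}^2\,du .$$

Let $\mathcal E_\theta$ denote the $\phi_J$-terms of the sum in (9) at this fixed $\theta$, with $e^{-U}$ in place of $p$. Multiply the last display by $e^{-U}$, integrate over $W$, and split the increment into single-coordinate increments. The right side is then at most $M\tau^{-1}\mathcal E_\theta$.

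The measure $e^{-U}db$ on $W$ is strongly log-concave, so its Poincaré constant is at most $1/(2\delta_2)$ (Brascamp & Lieb, 1976). Applying this to $\bar f$ gives a number $c'$ such that

$$\int_W(f-c')^2e^{-U}\le M\tau^{-3}\mathcal E_\theta .$$

For large $S$, the set $W'=\tau_0S^{-2}W$ is contained in $W\cap X$. By convexity, $U(tb)\le U(0)+U(b)$ for $0\le t\le1$, so $\int_We^{-U}\lesssim\int_{W'}e^{-U}$. Bounding $(c'-c_f)^2$ by averaging $2(f-c')^2+2(f-c_f)^2$ over $W'$ yields

$$\int_W(f-c_f)^2e^{-U}\lesssim\Gamma^3\mathcal E_\theta+\int_X(f-c_f)^2e^{-U}.$$

*Step 3: integration.* Sum over orthants, integrate against $\pi_0$ over $\{|s|\le S,\ \|G\|\le\Gamma\}$, and use (10). The region left out is contained in

$$\{\|G\|>\Gamma\}\cup\{|s|>S\}\cup\{U>S^2\}.$$

By lemma 1(a) and the Gaussian tails, its probability is at most $M\Gamma^{-a}+Me^{-cS^2}$. On it we use $(f-c_f)^2\le4$. ∎

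**Proposition 4.** *For every $\nu<2/3$,*

$$\int\|K^n(\phi,\cdot)-\Pi\|_{TV}\,\Pi(d\phi)=O(n^{-\nu}).$$

*Moreover, $\|K^n(\phi,\cdot)-\Pi\|_{TV}=O(n^{-\nu})$ for almost every $\phi$.*

*Proof.* We may assume $\nu>0$. In proposition 3, take $a$ close to 2, enlarge $M$ if necessary, and choose $\Gamma$ so that the last term is half the variance. This gives $\mathcal E(f)\ge c\operatorname{Var}_\Pi(f)^{1+1/\nu}$ for $|f|\le1$.

We next show that the spectrum of $K$ is bounded away from $-1$. Partition the line into intervals of length $t_0$. The proposal of $K_i$ dominates a positive multiple of the uniform proposal on the current interval. So $K_i$ is a mixture of two reversible kernels, one of which is the Metropolis kernel with that uniform proposal. This kernel is a positive operator, because $\min\{p(\phi),p(\phi')\}$ is a positive semi-definite kernel. The claim follows.

Consequently $\operatorname{Var}_\Pi(f)-\operatorname{Var}_\Pi(Kf)\ge c\,\mathcal E(f)$, and iteration gives $\operatorname{Var}_\Pi(K^nf)\le Mn^{-\nu}$. By reversibility and the Cauchy–Schwarz inequality,

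$$|\operatorname{Cov}_\Pi(f_1,K^nf_2)|\le Mn^{-\nu}\qquad\text{for }|f_1|,|f_2|\le1. \tag{11}$$

Let $B$ be a small closed box in $\{|s|<s_0\}$, and let $\Pi_B$ be $\Pi$ conditioned on $B$. By (11), $\|\Pi_BK^n-\Pi\|_{TV}\le Mn^{-\nu}$. Since $p$ is positive and continuous on $B$, we have $K^d(\phi,\cdot)\ge c\,\Pi_B$ for $\phi\in B$.

Apply the splitting construction of Nummelin (1978) to $K^d$. Each visit to $B$ is followed, with probability $c$, by a regeneration from $\Pi_B$. Let $\mathcal T$ be the first regeneration time. In stationarity, the number of visits to $B$ in $n$ steps has mean $n\Pi(B)$, and by (11) its variance is $O(n^{2-\nu})$. Chebyshev's inequality gives $\mathbb P_\Pi(\mathcal T>n)=O(n^{-\nu})$. Also

$$\|K^{2nd}(\phi,\cdot)-\Pi\|_{TV}\le\mathbb P_\phi(\mathcal T>n)+Mn^{-\nu}.$$

Integration and monotonicity in $n$ prove the first assertion. For the second, apply the first with an exponent in $(\nu,2/3)$, use the Borel–Cantelli lemma along $n=2^k$, and appeal to monotonicity once more. ∎
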